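\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Lay}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Hm}{H_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Linear or Exponential Time: A Sharp Mean-Curvature Threshold for Distance-Based Avoidance of Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reactive navigation laws are usually certified by almost global asymptotic stability (AGAS), which does not say when the robot arrives. We study the arrival time for a class of Lipschitz, first-order laws that correct the motion to the goal along the obstacle normal. The class contains the smoothed safety velocity cone controller, the distance-based control barrier function filter, and Khatib's potential field with conic attraction. Each law has a stiffness $a$. Fix a smooth, positively curved convex obstacle in $\R^n$, $n\ge2$, and let $\Hm$ be the minimum of the sum of its principal curvatures. Consider all worlds made of separated copies of this obstacle that avoid a fixed large ball around the goal. We prove that the worst-case median arrival time from within distance $D$ is $\Theta(D)$ if $a<\Hm$, at most polynomial if $a=\Hm$, and $e^{\Theta(D)}$ if $a>\Hm$, although AGAS holds in all three cases. The linear bound extends to non-convex obstacles under a mean-curvature condition. For separated convex obstacles satisfying such a condition, a quadratic smoothing profile gives time $O(D\log(1/w))$ for every smoothing width $w\le1/2$.
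\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Works}
A reactive controller has to keep a robot safe and bring it to its destination in a reasonable time, using only current measurements. Since the introduction of potential fields \cite{Khatib} and navigation functions \cite{KR}, the second requirement has mostly been formalized as AGAS. Among convex obstacles, AGAS follows from curvature conditions that make the undesired equilibria unstable \cite{Paternain,AK}.

The safety velocity cone (SVC) controller \cite{Berkane} projects the nominal velocity onto the tangent cone of the free space. Smaili and Berkane \cite{SB} pointed out that, under this discontinuous law, a saddle can attract a set of positive measure. They spread the projection over a layer around the obstacles and established AGAS under the curvature condition of \cite{AK}. They later obtained a smoother law and showed that one sufficiently curved direction is enough \cite{SB2}. These guarantees are asymptotic, and their curvature conditions do not involve the width of the layer. Similarly, the stability of the undesired equilibria of a control barrier function (CBF) filter \cite{Ames} does not depend on the barrier gain \cite{Chen}. This leaves open whether smoothing really removes the trapping at saddles or only replaces it with a very long wait. We show that the answer is decided by these very parameters.

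Two ideas that we use are known. First, passage times can grow geometrically along a chain of saddles. This is classical for heteroclinic cycles \cite{Gaunersdorfer}. Du {\it et al.} \cite{Du} used it to build functions on which gradient descent needs exponential time, and Zuo \cite{Zuo} gave a planar example. These are the results closest to our lower bound. In them, the function is designed freely. In our problem the controller and the obstacle shape are given, and only the placement of the obstacles can be chosen. Second, volume expansion implies almost global convergence. This is Rantzer's principle \cite{Rantzer}, applied to navigation in \cite{LJ}, and our linear bound is a quantitative use of it.

\subsection{Contributions of the Paper}
We consider the first-order laws of Assumption \ref{as:law}. The stiffness $a$ of such a law is the rate at which a robot heading straight at an obstacle is slowed down. Our contributions are the following.
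\begin{enumerate}
\item We find the exact boundary between polynomial and exponential worst-case arrival time, in every dimension and for every smooth, positively curved convex shape (Theorem \ref{th:main}). In worlds of separated copies of the shape, away from the goal, the median time is polynomially bounded if and only if $a\le\Hm$. For the controller of \cite{SB} among balls of dilated radius $r$, this means that the layer must have width at least $r/(n-1)$.
\item Above the threshold, a suitable arrangement of the copies delays any prescribed fraction, less than one, of the initial conditions for an exponential time (Theorem \ref{th:lower}). Their separation can be any prescribed constant, and the curvature condition of \cite{AK,SB} holds. In dimensions $2$, $3$ and $4$, this applies to every tuning of Khatib's first-order field with conic attraction.
\item If the mean curvature exceeds $a+(n-1)/|x|$, with a margin, at boundary points $x$ facing away from the goal, then the arrival time is linear in the distance, with an exponential tail (Theorem \ref{th:linear}). The obstacles need not be convex, and the constants do not depend on their number.
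\item For separated convex obstacles satisfying this condition with $a=0$, squaring the ramp of \cite{SB} reduces the cost of a thin layer of width $w$ to a factor $\log(1/w)$. In the plane, no filter that only removes inward velocity does better in the worst case (Theorems \ref{th:thin} and \ref{th:thinlower}).
\end{enumerate}

\subsection{Organization of the Paper}
Section \ref{sec:problem} states the problem. Section \ref{sec:laws} introduces the controllers and proves the linear bound. Section \ref{sec:convex} establishes the threshold. Section \ref{sec:thin} treats thin layers, and Section \ref{sec:conclusion} discusses the scope of the results.

\subsection{Notation}
Throughout, $n\ge2$ and $m:=n-1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\vol$ for Lebesgue measure, and $z_+:=\max(z,0)$. The closed ball with center $x$ and radius $r$ is $\B(x,r)$, and $\B_D:=\B(0,D)$. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $f/C\le g\le Cf$.

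\section{Problem Formulation}\label{sec:problem}
The robot obeys $\dot x=u$ in $\R^n$, and its goal is the origin. Let the closed set $\X$ be the practical free space, so that the obstacles have already been dilated by a safety margin $\epsilon$. Let $s(x)$ be the oriented distance to $\partial\X$, positive inside $\X$. The controller reacts to obstacles only in the \emph{layer} $\Lay:=\{0\le s\le w\}$, where $w>0$.

\begin{assumption}\label{as:space}
The function $s$ is of class $\mathcal C^2$ near $\Lay$, it satisfies $\|\nabla^2s\|\le\Lambda$ on $\Lay$, and $s>w$ on $\B_1$.
\end{assumption}

The nominal velocity is $e(x):=-x/|x|$. On $\Lay$ we set
\begin{equation}
\nu:=\nabla s,\qquad S:=\nabla^2s,\qquad H:=\operatorname{tr}S,\qquad c:=-e^\top\nu .
\end{equation}
A range sensor provides $s$ and $\nu$. The number $c\in[-1,1]$ equals $1$ when the nominal velocity points straight at the obstacle. On $\partial\X$, the \emph{mean curvature} $H$ is the sum of the principal curvatures. It equals $m/r$ for a ball-shaped obstacle of radius $r$.

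The \emph{arrival time} $T(x)\in[0,\infty]$ is the first time at which the solution starting at $x$ reaches $\B_1$. It is infinite on the stable manifolds of the undesired equilibria. The problem is therefore to bound $T$ on most of $\X\cap\B_D$, in terms of $D\ge2$ and uniformly over the unknown environment.

\section{Distance-Based Controllers}\label{sec:laws}
\subsection{Feedback Control Laws}
We study the feedback $u=\kappa(x)$ given by
\begin{equation}\label{eq:law}
\kappa=e+\lambda(s,c)\,\nu\quad\text{on }\Lay,\qquad \kappa=-x\quad\text{on }\B_1,\qquad \kappa=e\quad\text{elsewhere}.
\end{equation}

\begin{assumption}\label{as:law}
The function $\lambda$ is Lipschitz on a neighborhood of $[0,\infty)\times[-1,1]$. It is $\mathcal C^2$, with bounded second derivatives, outside a finite union $Z$ of compact rectifiable arcs with $(0,1)\notin Z$. For $s\ge0$ and $|c|\le1$, it satisfies:
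\begin{enumerate}
\item (locality) $\lambda(s,c)=0$ if $s\ge w$;
\item (safety) $\lambda(0,c)\ge c$;
\item (progress) $p:=1-c\lambda(s,c)>0$ unless $(s,c)=(0,1)$, and $\partial_c\lambda(0,1)>-1$.
\end{enumerate}
\end{assumption}

These conditions force $\lambda(0,1)=1$, and the undesired equilibria are the points where $(s,c)=(0,1)$. We put $p=1$ outside $\Lay$. The \emph{stiffness} of the law is
\begin{equation}
a:=-\partial_s\lambda(0,1)\ge0 .
\end{equation}
The following laws satisfy Assumption \ref{as:law}.

\emph{Smoothed SVC} \cite{Berkane,SB}. Here $\lambda=(1-s/w)_+\,c_+$, where $w=\epsilon'-\epsilon$ in the notation of \cite{SB}. The stiffness is $a=1/w$.

\emph{CBF filter} \cite{Ames}. Minimizing $|u-e|$ subject to $\nu^\top u\ge-\alpha s$ gives $\lambda=(c-\alpha s)_+$. Thus $w=1/\alpha$ and $a=\alpha$.

\emph{Potential field} \cite{Khatib}. Let $b$ be the distance to the undilated obstacles. Consider the negative gradient of $|x|+\frac\mu2(1/b-1/b_0)_+^2$, where $\mu,b_0>0$. The repulsion has magnitude $f(b)=\mu b^{-2}(1/b-1/b_0)_+$. Define the margin $\epsilon$ by $f(\epsilon)=1$. Then $\lambda=f(\epsilon+s)$, $w=b_0-\epsilon$, and
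\begin{equation}\label{eq:khatib}
a=-\frac{f'(\epsilon)}{f(\epsilon)}=\frac2\epsilon+\frac{\epsilon^{-2}}{1/\epsilon-1/b_0}>\frac3\epsilon .
\end{equation}

The unit nominal speed is a normalization. With the nominal control $-kx$ used in \cite{SB}, the SVC field outside $\B_1$ is $k|x|\kappa$. Its arrival time from $\B_D$ lies between $T/(kD)$ and $T/k$. Hence our upper bounds and our exponential lower bound also apply to that controller.

\subsection{Safety and Arrival Time Analysis}
\begin{lemma}\label{lem:basic}
Consider the law \eqref{eq:law} under Assumptions \ref{as:space} and \ref{as:law}. Then solutions are unique, $\X\cap\B_D$ is positively invariant, and $\frac{d}{dt}|x|=-p$ before arrival. In the layer,
\begin{align}
\dot c&=-e^\top Se+\lambda\,\frac{1-c^2}{|x|},\label{eq:cdot}\\
\dv\kappa&=\lambda H-\frac m{|x|}+\partial_c\lambda\,\frac{1-c^2}{|x|}+\partial_s\lambda,\label{eq:div}
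\end{align}
the second identity holding where $(s,c)\notin Z$. Almost everywhere in $\X$, $|\dv\kappa|\le B$, where $B$ depends only on $n,\lambda,\Lambda$. Finally, the flow $\Phi_t$ satisfies, for every measurable $g\ge0$,
\begin{equation}\label{eq:liouville}
\int_{\X\cap\B_D}g(\Phi_t(x))\,W_t(x)\,dx\le\int_{\X\cap\B_D}g\,dx,\qquad
W_t(x):=\exp\int_0^t\dv\kappa(\Phi_\theta(x))\,d\theta .
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{eq:law} defines a locally Lipschitz field near $\X$, whose derivative on $\X$ is bounded in terms of $n,\lambda,\Lambda$. On $\partial\X$ we have $\dot s=\lambda(0,c)-c\ge0$, so $\X$ is positively invariant by Nagumo's theorem \cite{Nagumo}. Outside $\B_1$, $\frac{d}{dt}|x|=-e^\top\kappa=-p\le0$.

Differentiation gives $\nabla c=(\nu+ce)/|x|-Se$. Since $S\nu=0$, we get $e^\top\nabla c=-e^\top Se$ and $\nu^\top\nabla c=(1-c^2)/|x|$. Together with $\dv e=-m/|x|$, this yields \eqref{eq:cdot} and \eqref{eq:div}.

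The flow of a Lipschitz field is bi-Lipschitz, and its Jacobian determinant equals $W_t$ almost everywhere (Liouville's formula, see \cite{AC}). As $\Phi_t$ maps $\X\cap\B_D$ injectively into itself, \eqref{eq:liouville} follows by a change of variables.
\end{proof}

The flow preserves null sets. Hence an inequality for $\dv\kappa$ that holds almost everywhere can be integrated along almost every trajectory.

\begin{theorem}\label{th:linear}
Consider the law \eqref{eq:law} under Assumptions \ref{as:space} and \ref{as:law}. Suppose that, for some $\gamma>0$ and $c_0<1$,
\begin{equation}\label{eq:meancurv}
H(y)-\frac m{|y|}\ge a+2\gamma\qquad\text{for all }y\in\partial\X\text{ with }c(y)\ge c_0 .
\end{equation}
Then there is a constant $K$, depending only on $n,\lambda,\Lambda,\gamma,c_0$, such that for all $t\ge0$,
\begin{equation}
\vol\{x\in\X\cap\B_D:T(x)>t\}\le\vol(\B_D)\,e^{KD-\gamma t}.
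\end{equation}
In particular, the goal is AGAS.
\end{theorem}
\begin{proof}
For $x\in\Lay$, let $y=x-s\nu\in\partial\X$. Differentiating $\nu(y+s\nu(y))=\nu(y)$ gives $S(x)(I+sS(y))=S(y)$. Hence $|H(x)-H(y)|\le m\Lambda^2s$. The functions $c$ and $1/|x|$ change by at most $s$ between $y$ and $x$.

At $(s,c)=(0,1)$, the right-hand side of \eqref{eq:div} equals $H-m/|x|-a$, and $\lambda$ is $\mathcal C^1$ near this point. Thus there is $\eta>0$, depending only on the listed data, such that $\dv\kappa\ge\gamma$ whenever $s\le\eta$ and $c\ge1-\eta$. At all other points of $\X\setminus\B_1$, we have $p\ge p_0$ for a constant $p_0>0$. With $K=(B+\gamma)/p_0$, it follows that
\[
\dv\kappa\ge\gamma-Kp\qquad\text{almost everywhere in }\X\setminus\B_1 .
\]
If $|x|\le D$ and $T(x)>t$, then $\int_0^tp\,d\theta\le D$. Therefore $W_t(x)\ge e^{\gamma t-KD}$ for almost every such $x$. Now apply \eqref{eq:liouville} with $g=1$.
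\end{proof}

\section{Convex Worlds}\label{sec:convex}
\subsection{Geometry of the Obstacle Set}
Fix a law satisfying Assumption \ref{as:law} and a separation $\ell>0$. Fix also a compact convex body $\Ob$ with $\mathcal C^3$ boundary and positive principal curvatures, and let
\[
\Hm:=\min_{\partial\Ob}H .
\]
An \emph{$\Ob$-world} is the complement of the interiors of finitely many congruent copies of $\Ob$, reflections allowed, whose layers are at distance at least $\ell$ from each other and at least $D_0$ from the origin. Here $D_0$ is a sufficiently large constant. In this section, $D_0$ and all other constants depend only on $n,\Ob,\lambda,\ell$.

Every $\Ob$-world satisfies Assumption \ref{as:space}. For large $D_0$, it also satisfies the curvature condition of \cite{AK,SB}, which asks that the principal curvatures of $\partial\X$ at each undesired equilibrium $x$ exceed $1/|x|$.

The time spent near an obstacle is measured by $\sigma:=\artanh(c_+)\in[0,\infty]$. We set $\sigma=0$ outside the layers.

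\begin{lemma}\label{lem:geom}
Consider a single copy of $\Ob$ whose layer is at distance at least $D_0$ from the origin. Let $y$ be a point of the copy farthest from the origin, $\omega:=y/|y|$, and $\Lay^+:=\{0\le s\le w+1\}$. Then:
\begin{enumerate}
\item $|x-y-s\omega|\asymp\sqrt{1-c}$ on $\Lay^+$;
\item $\vol\{x\in\Lay^+:(s,c)\in E\}\le C\,\mathrm{area}(E)^{1/3}$ for every Borel set $E\subset\R^2$;
\item a robot at a point $x$ of the layer remains in the layer for a time between $\sigma(x)/h$ and $C(1+\sigma(x))$, where $h>0$ is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the curvatures are positive, $x\mapsto(s,\nu)$ is a diffeomorphism from $\Lay^+$ onto $[0,w+1]\times\mathbb S^m$, with bounds independent of the placement. Let $U(x)$ be the rotation that takes $x/|x|$ to $\omega$ and fixes the vectors orthogonal to both. On $\Lay^+$, both $U-I$ and its derivative are $O(1/D_0)$. For large $D_0$, the map $x\mapsto(s,U\nu)$ is therefore also a diffeomorphism onto $[0,w+1]\times\mathbb S^m$, with uniform bi-Lipschitz constants.

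In these coordinates $c=\omega^\top U\nu$, and the point $y+s\omega$ corresponds to $(s,\omega)$. Item 1 follows from $|U\nu-\omega|^2=2(1-c)$. Under the uniform measure on $\mathbb S^m$, the density of $c$ is at most $C(1-c^2)^{-1/2}$. This function belongs to $L^{3/2}$, so H\"older's inequality gives item 2.

Next, $e^\top Se\asymp1-c^2$ in the layer. For large $D_0$, equation \eqref{eq:cdot} gives
\[
-h(1-c^2)\le\dot c\le-h'(1-c^2)
\]
with constants $h,h'>0$. Thus $\sigma$ decreases at a rate in $[h',h]$ while $0<c<1$, and the conditions $c=1$ and $c\le0$ persist. While $c>0$ the robot cannot leave the layer, because $\dot s=-c$ at $s=w$. Once $c\le0$, the progress $p$ is bounded below, so the robot leaves within a bounded time. This proves item 3.
\end{proof}

A \emph{visit} is a maximal time interval spent in a layer. Between visits the robot moves straight toward the goal, and a line cannot re-enter a convex set that it has left. Consecutive visits therefore concern different obstacles, and $|x|$ drops by at least $\ell$ between them. A trajectory from $\B_D$ has at most $1+D/\ell$ visits. Before arrival, it spends a time at most $D$ outside the layers.

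\subsection{Upper Bounds}
\begin{theorem}\label{th:upper}
Consider the law \eqref{eq:law} in an $\Ob$-world, and let $Y\ge1$. Then, on $\X\cap\B_D$ outside a set of volume at most $CD^n/Y$,
\[
T\le(D+\log Y)\,e^{CD},\qquad\text{and}\qquad T\le(D+\log Y)\,D^{C}\quad\text{if }a=\Hm .
\]
In particular, the goal is AGAS for every value of $a$.
\end{theorem}
\begin{proof}
If $\sigma\ge v>0$, then $1-c\le2e^{-2v}$. By Lemma \ref{lem:geom}, such points occupy a volume at most $Ce^{-2v/3}$ in each layer. At most $CD^n$ layers meet $\B_D$, so $\int_{\X\cap\B_D}e^{\sigma/2}\le CD^n$. By \eqref{eq:liouville} and Markov's inequality, outside a set of volume $CD^n/Y$ we have
\[
W_k(x)\,e^{\sigma(\Phi_k(x))/2}\le Y(k+1)^2\qquad\text{for all integers }k\ge0 .
\]
Fix such an $x$. Suppose that its $j$-th visit starts at time $t_j$, at distance $L_j$ from the goal, and lasts $\tau_j$. If $\tau_j>1$, the visit contains an integer time $k\le t_j+1$. Item 3 of Lemma \ref{lem:geom} then gives
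\begin{equation}\label{eq:visit}
\tau_j\le C\big(1+\log Y+\log(k+1)+(-\log W_k)_+\big).
\end{equation}
Put $u_j=D+\log Y+\sum_{i<j}\tau_i$, so that $t_j\le u_j$. Since $-\log W_k\le Bk$, we get $\tau_j\le Cu_j$, which also holds if $\tau_j\le1$. Hence $u_{j+1}\le(1+C)u_j$. There are at most $1+D/\ell$ visits, which proves the first bound. Letting $Y\to\infty$ proves AGAS.

Now let $a=\Hm$. Near $(s,c)=(0,1)$ we have $H\ge\Hm-Cs$, so \eqref{eq:div} gives $\dv\kappa\ge-m/|x|-C(s+1-c)$. In the same region,
\[
p=as+\big(1+\partial_c\lambda(0,1)\big)(1-c)+o(s+1-c)\ge(s+1-c)/C ,
\]
because both coefficients are positive. Elsewhere $p$ is bounded below. Thus $\dv\kappa\ge-m/|x|-Cp$ almost everywhere outside $\B_1$.

Put $v_j=D+\log Y+\sum_{i<j}\tau_i/L_i$. During the $i$-th visit $|x|\ge L_i/2$, since $D_0$ is large. After discarding a null set of initial conditions, we obtain $-\log W_k\le Cv_j$ in \eqref{eq:visit}. Also $t_j\le Dv_j$, so $\log(k+1)\le Cv_j$. Therefore $\tau_j\le Cv_j$ and $v_{j+1}\le(1+C/L_j)v_j$. The numbers $L_j\in[1,D]$ are $\ell$-separated, so $\sum_j1/L_j\le C\log D$. The second bound follows from $T\le D\max_jv_j$.
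\end{proof}

\subsection{Exponentially Slow Worlds}
Assume now that $a>\Hm$. A long passage near a saddle then contracts the cross-sectional volume of a beam of trajectories. For $n\ge3$ it may still stretch the beam in some directions, so simply aligning saddles is not enough. We will rotate successive obstacles so that the contraction is shared among all directions. The narrower beam can then be aimed closer to the next saddle, where it is contracted more strongly.

Mark a point of $\partial\Ob$ at which $H=\Hm$. Choose $R\ge\ell$ such that the $(w+1)$-neighborhood of $\Ob$ lies within distance $R/2$ of this point. For $D\ge2D_0$, we label rays from the origin by points of the sphere $\Sigma:=\partial\B_D$, using $\pi(x):=Dx/|x|$. This map is $2$-Lipschitz on $\{|x|\ge D/2\}$.

A \emph{shell} is a set $\{L-R\le|x|\le L+R\}$ contained in $\{D/2\le|x|\le D\}$. A copy of $\Ob$ is \emph{centered} in the shell if its marked point $y$ satisfies $|y|=L$ and $\nu(y)=y/L$. By item 1 of Lemma \ref{lem:geom}, $y$ is then its farthest point. Orthogonal maps take centered copies to centered copies, and trajectories to trajectories.

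Suppose that this copy is the only obstacle. If a robot enters the shell on the ray $z\in\Sigma$ and crosses it, let $\Psi(z)\in\Sigma$ be its exit ray. The \emph{shadow} of the copy is the image of its layer under $\pi$, and it has geodesic diameter at most $4R$. If $z$ is in the shadow, then $\pi(x(t))$ stays in the shadow during the crossing.

\begin{lemma}\label{lem:pass}
Let $a>\Hm$. There are constants $C_1,\tau_0\ge1$ and $\gamma_1>0$ with the following property. Consider a centered copy, $\tau\ge\tau_0$ and $0<\delta\le e^{-C_1\tau}$. Then there are $z\in\Sigma$ and a linear map $A:\R^n\to\Psi(z)^\perp$ with $Az=0$ such that:
\begin{enumerate}
\item every $z'\in\Sigma\cap\B(z,\delta)$ is in the shadow, and its crossing time is finite and at least $\tau$;
\item the $m$ singular values of $A$ on $z^\perp$ lie in $[e^{-C_1\tau},e^{C_1\tau}]$, and their product is at most $e^{-\gamma_1\tau}$;
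\item $|\Psi(z')-\Psi(z)-A(z'-z)|\le e^{C_1\tau}\delta^{1/3}|z'-z|$ for all $z'\in\Sigma\cap\B(z,\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C,C_2,C_3$ below do not depend on $C_1$, which is chosen last.

\emph{Crossing time.} Let $\rho=e^{-2h\tau}$, and consider a ray $z$ with $\rho/2\le|z-D\omega|\le3\rho$. The axis $\R\omega$ meets the surface $\{s=w\}$ orthogonally at $y+w\omega$. For large $\tau$, the ray therefore enters the layer at a distance $\asymp\rho$ from that point. By Lemma \ref{lem:geom}, at entry we have $1-c\asymp\rho^2$, so $\sigma=2h\tau+O(1)$. By item 3 of that lemma, the crossing time $t_*$ satisfies
\begin{equation}\label{eq:cross}
\tau\le t_*\le C_2\tau .
\end{equation}

\emph{Volume contraction.} Put $\gamma_1=(a-\Hm)/4$. Points with $s\le\eta$ and $c\ge1-\eta$ lie within $C\sqrt\eta$ of $y$. For a small constant $\eta$, equation \eqref{eq:div} gives $\dv\kappa\le-2\gamma_1$ at these points. Elsewhere $p$ is bounded below, so only a bounded part of the crossing time is spent elsewhere. Hence
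\begin{equation}\label{eq:contract}
\int_0^{t_*}\dv\kappa\,dt\le-2\gamma_1\tau+C
\end{equation}
along any such trajectory on which $\kappa$ is differentiable at almost every time.

\emph{Choice of the ray.} Formula \eqref{eq:law} defines $\kappa$ on all balls of a fixed small radius $s_0\le\min(1,R/4)$ about free points of the shell. On these balls it has a uniform Lipschitz constant $C_3$. It is $\mathcal C^2$, with uniform bounds, outside the set $\mathcal Z=\{s\le w,\ (s,c)\in Z\}$.

Put $\hat\delta=e^{C_2C_3\tau}\delta$. For large $C_1$, we have $\hat\delta\le s_0$ and $\delta\le\rho/2$. Let $\mathcal E$ be the set of free points within distance $\hat\delta$ of $\mathcal Z$. The $C\hat\delta$-neighborhood of $Z$ has area $O(\hat\delta)$. Lemma \ref{lem:geom} thus gives $\vol(\mathcal E)\le C\hat\delta^{1/3}$ and $\vol(\mathcal Z\cap\X)=0$. The set
\[
\Omega=\{x:L+R\le|x|\le L+R+1,\ \rho\le|\pi(x)-D\omega|\le2\rho\}
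\]
has volume at least $\rho^m/C$. By \eqref{eq:liouville}, $\vol\{x\in\Omega:\Phi_t(x)\in\mathcal E\}\le e^{Bt}\vol(\mathcal E)$, and likewise for $\mathcal Z\cap\X$. Integrate over $0\le t\le C_2\tau+1$ and average over $\Omega$. We obtain a ray $z$, with $\rho\le|z-D\omega|\le2\rho$, whose crossing $x(t)$, $0\le t\le t_*$, spends zero time in $\mathcal Z$ and a time at most $e^{C\tau}\hat\delta^{1/3}$ in $\mathcal E$. Item 1 follows from \eqref{eq:cross}.

\emph{Linearization.} Let $\mathbf J_\kappa$ denote the Jacobian matrix of $\kappa$. Let $M$ be the fundamental matrix, from time $0$ to $t_*$, of $\dot\xi=\mathbf J_\kappa(x(t))\xi$. Let $x(t)+d(t)$ be the trajectory entering on the ray $z'$. Then $d(0)=\frac{L+R}D(z'-z)$, and Gr\"onwall's inequality gives $|d(t)|\le e^{C_3t}|d(0)|\le\hat\delta$ on $[0,t_*]$. For almost every $t$,
\[
|\dot d-\mathbf J_\kappa(x(t))d|\le C\big(\hat\delta+\mathbf 1_{\mathcal E}(x(t))\big)|d| .
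\]
Variation of constants yields $|d(t_*)-Md(0)|\le e^{C\tau}\hat\delta^{1/3}|d(0)|$. At time $t_*$ both robots have passed the layer and move radially, so $\Psi(z')=\pi(x(t_*)+d(t_*))$. The first two derivatives of $\pi$ are uniformly bounded there. For large $C_1$, item 3 therefore holds with
\[
A=\frac{L+R}D\,\mathbf J_\pi(x(t_*))\,M .
\]

The function $\kappa(x(t))$ solves the variational equation. Hence $M$ maps the unit radial vector $e(x(0))$ to $e(x(t_*))$. In particular, $Az=0$. Moreover, $M$ is block triangular for the splittings into radial and tangential directions. Its tangential block $\bar M$ satisfies $|\det\bar M|=\det M$ and $\|\bar M^{\pm1}\|\le\|M^{\pm1}\|\le e^{C_2C_3\tau}$. On $z^\perp$ we have $A=\frac{L+R}{L-R}\bar M$, with a scalar factor in $[1,2]$. By Liouville's formula and \eqref{eq:contract}, $\det M\le Ce^{-2\gamma_1\tau}$. This proves item 2 for large $\tau_0$ and $C_1$.
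\end{proof}

\begin{lemma}\label{lem:block}
Let $a>\Hm$. There are constants $N\in\mathbb N$, $Q\ge1$ and $\tau_1\ge4$ with the following property. Consider $N$ adjacent shells, a ray $z_0\in\Sigma$ and $\tau\ge\tau_1$. Then one centered copy can be placed in each shell so that every robot entering on a ray in $\B(z_0,e^{-Q\tau})$ meets all $N$ layers, takes a finite time at least $\tau$ to cross, and exits on a ray in $\B(z_N,e^{-(Q+1)\tau})$. Here $z_N$ is the exit ray of $z_0$.
\end{lemma}
\begin{proof}
Set
\[
N=\lceil m(2C_1+2)/\gamma_1\rceil,\qquad Q=8NC_1+3C_1+6,\qquad \tau_1=\max\{4,\tau_0,\log(N+1)\}.
\]
In each shell, apply Lemma \ref{lem:pass} with $\delta=e^{(2NC_1-Q)\tau}$. The error coefficient in its item 3 is then $\zeta=e^{-(2NC_1+2)\tau}$.

We place the copies from the outside in. In the $j$-th shell, move the copy by an orthogonal map that takes the ray $z$ of Lemma \ref{lem:pass} to $z_{j-1}$. Let $z_j$ be the resulting exit ray, $A_j$ the resulting linear map, and $P_j=A_j\cdots A_1$.

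On $z^\perp$, the orthogonal map can be any isometry onto $z_{j-1}^\perp$. For $j\ge2$ we choose it as follows. Let $\alpha_1\le\dots\le\alpha_m$ be the nonzero singular values of $A_j$, and let $\beta_1\ge\dots\ge\beta_m$ be those of $P_{j-1}$. Align the $i$-th right singular vector of $A_j$ with the $i$-th left singular vector of $P_{j-1}$, for every $i$.

The nonzero singular values of $P_j$ are then $\alpha_i\beta_i$. In any ratio $(\alpha_i/\alpha_k)(\beta_i/\beta_k)$, one of the two factors is at most $1$. By induction, the ratio of any two nonzero singular values of $P_j$ is at most $e^{2C_1\tau}$, \emph{independently of $j$}. Their product is at most $e^{-j\gamma_1\tau}$. Consequently,
\[
\|P_N\|\le e^{2C_1\tau-N\gamma_1\tau/m}\le e^{-2\tau}.
\]

It remains to control the nonlinear terms. Consider a robot entering on the ray $z_0+d_0$, with $|d_0|\le e^{-Q\tau}$, and let $z_j+d_j$ be its ray after $j$ shells. As long as $|d_{j-1}|\le\delta$, Lemma \ref{lem:pass} gives
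\[
d_j=A_jd_{j-1}+r_j,\qquad |r_j|\le\zeta|d_{j-1}| .
\]
By induction $|d_j|\le e^{2jC_1\tau}|d_0|\le\delta$ for all $j\le N$, so that lemma applies in every shell. Finally, $d_N=P_Nd_0+\sum_jA_N\cdots A_{j+1}r_j$, and thus
\[
|d_N|\le\big(e^{-2\tau}+N\zeta e^{2NC_1\tau}\big)|d_0|=(N+1)e^{-2\tau}|d_0|\le e^{-(Q+1)\tau}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
Consider the law \eqref{eq:law} with $a>\Hm$. There is a constant $\beta>0$ with the following property. For every integer $J\ge1$ and every $D\ge J/\beta$, there is an $\Ob$-world, with all obstacles in $\{D/2<|x|<D\}$, in which
\[
T(x)\ge e^{\beta D/J}
\]
for all $x$ with $|x|\ge D$, except those in a cone of relative solid angle at most $e^{-\beta J}$.
\end{theorem}
\begin{proof}
Let $k=\lfloor D/(4RNJ)\rfloor$. For small $\beta$, we have $k\ge1$ and $D\ge2D_0$.

\emph{One chain.} Call the arrangement of Lemma \ref{lem:block} a block. Fix a base ray $b\in\Sigma$, and place $k$ blocks in $kN$ adjacent shells. The first block has central ray $z_0=b$, and each later block is centered on the exit ray of the preceding one. The $i$-th block uses the parameter
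\[
\tau_i=\tau_1(1+1/Q)^{i-1}.
\]
Since $(Q+1)\tau_i=Q\tau_{i+1}$, the beam leaving a block fits into the entrance of the next. A robot entering the chain in the cap $\Sigma\cap\B(b,e^{-Q\tau_1})$ is therefore delayed by at least
\begin{equation}\label{eq:delay}
\tau_k\ge(1+1/Q)^{k+1}\ge(1+1/Q)^{D/(4RNJ)}.
\end{equation}

We can keep the chain close to its base. All shadows of a block, and its exit ray, lie within geodesic distance $4NR$ of its central ray. An orthogonal map fixing the central ray preserves the conclusion of Lemma \ref{lem:block}. Use such a map to make the displacement of each block point toward $b$. By induction, every central ray is within $4NR$ of $b$. Hence every shadow of the chain is within $8NR$ of $b$.

\emph{One stage.} Choose a maximal set of base rays with geodesic separation at least $20NR$. Build a chain on each of them, in the same $kN$ shells. Shadows of different chains are at geodesic distance at least $4NR$, hence at Euclidean distance at least $2R$. As $\pi$ is $2$-Lipschitz, their layers are at least $R\ge\ell$ apart. Layers in different shells are also at least $R$ apart. A robot caught by one chain stays over the shadows of that chain, so the others do not affect it.

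By maximality, the caps of radius $20NR$ about the base rays cover $\Sigma$. The entrance caps are disjoint and have the fixed radius $e^{-Q\tau_1}$. They therefore cover a fraction at least $\beta_0$ of $\Sigma$, where $\beta_0>0$ is independent of $D$ and $J$.

\emph{All stages.} Since $2RNkJ\le D/2$, there is room for $J$ concentric stages. We orient them from the outside in. Inner stages do not affect the earlier motion, because $|x|$ is non-increasing.

Start the robot uniformly on $\Sigma$. Let $\mu_j$ be the distribution of its ray on reaching stage $j$, restricted to the event that it reaches this stage without having been caught. If the stage is moved by a uniformly random orthogonal map, its entrance caps have expected $\mu_j$-measure at least $\beta_0\mu_j(\Sigma)$. Fix an orientation that catches at least this much.

The probability of crossing all stages without being caught is at most $(1-\beta_0)^J$. Every other robot either never arrives or suffers the delay \eqref{eq:delay}. Outside $\B_D$ the motion is radial, so the claim follows for small $\beta$.
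\end{proof}

\subsection{The Threshold}
Let $\mathcal T(D)$ be the supremum, over all $\Ob$-worlds, of the median of $T$ under the uniform distribution on $\X\cap\B_D$. The preceding results combine into our main theorem.

\begin{theorem}\label{th:main}
Consider a law \eqref{eq:law} that satisfies Assumption \ref{as:law} and has stiffness $a$. Consider a convex body $\Ob\subset\R^n$ with $\mathcal C^3$ boundary and positive principal curvatures, any separation $\ell>0$, and a sufficiently large $D_0$. Then the goal is AGAS in every $\Ob$-world and, as $D\to\infty$,
\[
\mathcal T(D)=\Theta(D)\ \text{ if }a<\Hm,\qquad
\mathcal T(D)\le D^{O(1)}\ \text{ if }a=\Hm,\qquad
\mathcal T(D)=e^{\Theta(D)}\ \text{ if }a>\Hm .
\]
\end{theorem}
\begin{proof}
Since $\B_1\subset\X$, a bound that holds outside a set of volume less than $\vol(\B_1)/2$ bounds the median. If $a<\Hm$, then \eqref{eq:meancurv} holds with $\gamma=(\Hm-a)/4$ once $D_0\ge m/(2\gamma)$. Theorem \ref{th:linear} gives $\mathcal T(D)=O(D)$, and the empty world gives the matching lower bound. Theorem \ref{th:upper} gives AGAS and, with $Y$ a large multiple of $D^n$, the other two upper bounds.

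If $a>\Hm$, apply Theorem \ref{th:lower} with radius $D/4$ and a fixed $J$ such that $e^{-\beta J}\le1/4$. The delayed initial conditions fill a fraction at least $\frac34\cdot\frac{15}{16}>\frac12$ of $\B_D$.
\end{proof}

\begin{corollary}\label{cor:laws}
In the setting of Theorem \ref{th:main}, the following statements hold.
\begin{enumerate}
\item Let $\Ob$ be a ball of radius $r$. Then $\mathcal T$ is polynomially bounded if and only if $\epsilon'-\epsilon\ge r/(n-1)$ for the smoothed SVC law, and if and only if $\alpha r\le n-1$ for the CBF filter.
\item Let $\Ob$ be the $\epsilon$-dilation of a convex body with $\mathcal C^3$ boundary and positive principal curvatures. Then $\mathcal T(D)=e^{\Theta(D)}$ for the smoothed SVC law whenever $\epsilon'-\epsilon\le\epsilon/(n-1)$. If $n\le4$, the same holds for the potential field, for all $\mu$ and $b_0$.
\end{enumerate}
\end{corollary}
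\begin{proof}
In item 1, $\Hm=m/r$. In item 2, every principal curvature is less than $1/\epsilon$, so $\Hm<m/\epsilon$. Compare these values with $a=1/w$, $a=\alpha$ and \eqref{eq:khatib}.
\end{proof}

The two tunings simulated in \cite{SB} are $(\epsilon,\epsilon')=(0.6,1.1)$ for $n=2$ and $(1,1.4)$ for $n=3$. Both fall under item 2.

\section{Thin Smoothing Layers}\label{sec:thin}
A thin layer is desirable because it leaves the nominal motion unchanged in most of the workspace. With the linear ramp of \cite{SB}, a thin layer forces a large stiffness. This can be avoided by taking
\begin{equation}\label{eq:quad}
\lambda(s,c)=\big(1-s^2/w^2\big)_+\,c_+ .
\end{equation}
This law uses the same measurements and has $a=0$ for every $w$. The cubic profile suggested in \cite{SB2} for the sake of differentiability also has $a=0$. Theorem \ref{th:linear} applies to both, but its constant $K$ depends on $w$. For \eqref{eq:quad} we now determine this dependence.

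\begin{theorem}\label{th:thin}
Consider the law \eqref{eq:law}, \eqref{eq:quad} with $w\le1/2$, among finitely many convex obstacles whose layers are at least $\ell$ apart. Suppose that Assumption \ref{as:space} holds, and that \eqref{eq:meancurv} holds with $a=0$. Then
\[
\vol\{x\in\X\cap\B_D:T(x)>t\}\le\vol(\B_D)\exp\big(CD\log(1/w)-\gamma t/2\big),
\]
where $C$ depends only on $n,\Lambda,\ell,\gamma,c_0$.
\end{theorem}
\begin{proof}
Outside $\B_1$, write $\dv\kappa=G+\partial_s\lambda$, where $\partial_s\lambda=-2sc_+/w^2$ in the layers and $0$ elsewhere. The function $\lambda$ lies in $[0,1]$ and is $1$-Lipschitz in $c$, so $G$ is bounded independently of $w$. If $p\le\eta<1$, then $c\ge1-\eta$, $\lambda\ge1-\eta$ and $s\le\sqrt\eta$. The argument of Theorem \ref{th:linear} therefore gives $G\ge\gamma-Cp$ almost everywhere, with $C$ independent of $w$.

By \eqref{eq:cdot} and convexity, $\dot c\le c_+$ during a visit. Hence $c>0$ on at most one initial interval of the visit. Let $\theta$ be the length of this interval, truncated at time $t$. Let $s_1$ and $s_2$ be the values of $s$ at its start and end. Apart from a null set of initial conditions, $s_1>0$.

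On this interval $\dot s=-cs^2/w^2$. Thus $\partial_s\lambda=2\dot s/s$ and $1/s_2\le1/s_1+\theta/w^2$, so that
\[
-\int\partial_s\lambda\,dt=2\log\frac{s_1}{s_2}\le2\log\Big(1+\frac\theta w\Big)\le2\log\frac1w+\frac{\gamma\theta}2+C .
\]
There are at most $1+D/\ell$ visits, and the lengths $\theta$ sum to at most $t$. Hence $\log W_t\ge\gamma t/2-CD\log(1/w)$ for almost every $x$ with $T(x)>t$. Now apply \eqref{eq:liouville} with $g=1$.
\end{proof}

In particular, $T=O(D\log(1/w))$ outside a set of unit volume. In the plane, this guarantee cannot be improved by any filter in our class that only removes inward velocity.

\begin{theorem}\label{th:thinlower}
Let $n=2$ and $\ell>0$. For every large $D$, there is a world of unit discs, at least $\ell+1$ apart, with the following property. For every $w\le1/4$ and every law satisfying Assumption \ref{as:law} with $0\le\lambda\le c_+$, we have $T\ge D\log(1/w)/C$ on a subset of $\X\cap\B_D$ of area at least $D/C$. The constant $C$ depends only on $\ell$.
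\end{theorem}
\begin{proof}
Put $L_j=D/2-j(\ell+3)$ for all $j\ge1$ with $L_j\ge D/4$. Center the $j$-th disc at polar coordinates $(L_j,\psi_j)$, where $\psi_1=0$ and $\psi_{j+1}=\psi_j+\arcsin(1/L_j)$. Thus each center lies on a ray tangent to the preceding disc. Start the robot in the sector $D/2\le|x|\le D$, $0<\psi<\arcsin(1/L_1)$, whose area is at least $D/C$.

Suppose that the robot approaches disc $j$ on a ray $\psi>\psi_j$ that meets the disc. By symmetry and uniqueness, it cannot cross the line through the center while it is in the layer. It remains in the layer until $c=0$. If this never happens, then $T=\infty$. Otherwise, its ray at that moment is tangent to the circle of radius $1+s\in[1,1+w]$ about the center, and the robot continues radially. For large $D$, its new polar angle satisfies
\[
0\le\psi-\psi_{j+1}\le2w/L_j .
\]
If $\psi=\psi_{j+1}$, the robot converges to the saddle of disc $j+1$. Otherwise, its ray passes within $2w$ of the center of that disc, and the argument repeats. It then enters the next layer with $\sqrt{1-c^2}\le2w$, that is, with
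\[
\artanh c\ge\log\frac1{2w}\ge\frac12\log\frac1w .
\]
By \eqref{eq:cdot}, $\artanh c$ decreases at rate at most $1$. Each disc after the first therefore costs a time at least $\frac12\log(1/w)$, and there are at least $D/C$ such discs.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the distance-based laws studied here, instability of the undesired equilibria does not make navigation efficient. Among separated copies of a smooth, positively curved convex obstacle away from the goal, the worst-case median arrival time is polynomially bounded exactly when the stiffness does not exceed the least mean curvature. A smoothing profile that is flat at the boundary has zero stiffness and requires no additional sensing.

The exponential lower bound is a worst-case statement. Its construction requires very precise placement of the obstacles, and we make no claim about random environments, noisy dynamics, or discontinuous and hybrid laws. The exact growth rate at $a=\Hm$ remains open, as does the corresponding threshold for second-order robots.

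\end{document}
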